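# Dictionary Size in Multiview Factorization: The Trade-off between Rank, Views and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex multiview learning leaves the size of the dictionary free and relies on a regularizer to keep it small. In this paper we ask how small it can be. We show that every rank-$r$ matrix with $k$ views has an exact factorization with $O(kr+r/\epsilon)$ atoms whose penalty is within a factor $1+\epsilon$ of the optimum. The costs of views and of accuracy therefore add, whereas existing rounding methods multiply them. Both terms are necessary. In particular, for $16\le k\le\min\{r,1/\epsilon\}$ the worst-case size is $\Theta(\min\{r/\epsilon,\,kr^2\})$. At $\epsilon=0$ we also find the leading constant: the worst case is $(1+o(1))kr^2/2$ as $k,r\to\infty$.

## 1 Introduction

This paper concerns dictionary learning when the data come in several views that share one latent representation. Zhang, Yu and Schuurmans [1] train such models by boosting. Each view of a dictionary atom is confined to its own Euclidean ball, the total weight of the atoms is penalized as a surrogate for rank, and every round adds one column to a factorization that is then optimized locally. Each class label counts as a view, so the number of views can be large.

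With one view the penalty is the trace norm, and a solution of rank $r$ needs exactly $r$ atoms. This suggests a question that [1] does not raise. *If the solution has rank $r$ and there are $k$ views, how many columns does the factorization need before its penalty can be within $1+\epsilon$ of the optimum?*

The distinction between rank and dictionary size was noted in [2], and the two-view norm was analyzed in [3]. For exact optimality, [4] records the Carathéodory bound, which amounts to $kr^2$ here; [5] studies the corresponding quantity for tensors. We know of two routes to approximate bounds. Combining the variational formula in [4] with rounding for $A$-optimal design [6] gives $O(kr/\epsilon)$. Approximating zonoids by zonotopes [7, 8] gives $O(\epsilon^{-2}r\log r)$.¹ We are not aware of matching lower bounds for this model.

Our first contribution, in Section 2, is an upper bound of $O(kr+r/\epsilon)$. When $k\approx1/\epsilon$, it improves both bounds above by a factor of order at least $1/\epsilon$. In Section 3 we prove that neither term can be removed. This determines the largest ratio of dictionary size to rank for every $k\ge16$, up to a constant factor when $k\le\epsilon^{-2}/\log(1/\epsilon)$ and up to one logarithm otherwise. Section 4 treats exact optimality and shows that the true value is asymptotically half the Carathéodory bound.

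These results concern the existence of small dictionaries. They do not depend on any particular oracle.²

**Notation** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm sp}$ for the Frobenius, trace and spectral norms. A prime denotes transposition, $\langle X,Y\rangle={\rm tr}(X'Y)$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

¹ We recall, but have not been able to confirm, a recent result of Reis and Rothvoss replacing $\log r$ by $\log(1/\epsilon)$. It would not affect the comparison.

² The zero-gap claim for the oracle problem (16) of [1] fails as stated. Let $\Lambda_1',\Lambda_2',\mathbf c$ be planar unit vectors at angles of $120^\circ$. The maximum is $4$, while the relaxation reaches $9/2$ at the correlation matrix with off-diagonal entries $-1/2$.

## 2 Small Dictionaries for the Multiview Norm

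Split the rows of $X$ into views $X_1,\dots,X_k$ of arbitrary sizes. Split vectors $u$ in the same way, and put $\|u\|_C=\max_t\|u_t\|$. An *ensemble* for $X$ is a representation

$$X=\sum_{i=1}^N\sigma_iu_iv_i',\qquad \sigma_i>0,\quad\|u_i\|_C\le1,\quad\|v_i\|=1. \tag{1}$$

Its terms $u_iv_i'$ are *atoms*, and its *cost* is $\sum_i\sigma_i$. The multiview norm $\gamma(X)$ is the least cost, and an ensemble is *$\epsilon$-optimal* if its cost is at most $(1+\epsilon)\gamma(X)$.

Let $N_\epsilon(X)$ be the least size of an $\epsilon$-optimal ensemble. Let $N_k(r,\epsilon)$ be its maximum over all $k$-view matrices of rank at most $r$. Clearly $N_k(r,\epsilon)\ge r$. Appending zero views shows that it is nondecreasing in $k$.

This quantity describes the local objective of [1] independently of the loss. If $X$ minimizes $L+\lambda\gamma$, then $N_\epsilon(X)$ columns suffice to come within $\epsilon\lambda\gamma(X)$ of the optimum. If $L$ enforces exact reconstruction, that many are necessary.

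### 2.1 Upper bounds

**Theorem 1** *For all $k,r\ge1$ and $0<\epsilon\le1$,*

$$\text{(a)}\ N_k(r,\epsilon)\le\max\Big\{16kr,\ \frac{10^4r}{\epsilon}\Big\},\qquad \text{(b)}\ N_k(r,\epsilon)\le\frac{Cr}{\epsilon^2},\qquad \text{(c)}\ N_k(r,0)\le k\binom{r+1}2 .$$

Appendix A contains the proof. Part (a) is the main bound, and it follows by iterating one step.

**Proposition 1 (Halving)** *If $X$ has rank $r$ and an ensemble of size $N\ge\max\{16kr,\,3328r\}$, then it has one of size at most $N/2$ whose cost is larger by a factor of at most $1+2500r/N$.*

### 2.2 Why the two costs add

Changing the weights in (1) disturbs all $k$ views. Each view can repair the disturbance by moving its part of every atom tangentially, which affects the cost only at second order. For each view, a stable repair fails in at most $2r$ directions, and forbidding these directions produces the term $kr$.

The second-order cost is essentially an average over views, and its trace is $O(r)$. We add a concave penalty that outweighs this cost whenever too many atoms remain. This produces the term $r/\epsilon$.

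Repeated halving is classical [7, 8]. Second-order conditions for concave penalties are used in [9], and excluding a few bad directions is a device from discrepancy theory [10]. The additional ingredient here is Lemma 1, whose estimate holds separately for every atom and every view.

## 3 Matching Lower Bounds

A fixed number of views already forces the term $r/\epsilon$, and it persists until the size reaches order $kr^2$.

**Theorem 2** *If $16\le k\le r$ and $0\le\epsilon\le1$, then $N_k(r,\epsilon)\ge c\min\{r/\epsilon,\ kr^2\}$.*

The term $kr$ is forced by scalar views, such as labels, even when $k$ is much larger than $1/\epsilon$.

**Theorem 3** *Let $d\ge2$ be a power of two and $\epsilon\le c/(d\sqrt{\log d})$. Then $N_{16d^2}(28d,\epsilon)\ge d^3/100$.*

Both are proved in Appendix B.

**Corollary 1** *If $16\le k\le\min\{r,1/\epsilon\}$, then $N_k(r,\epsilon)=\Theta(\min\{r/\epsilon,kr^2\})$ with absolute constants. For all $k\ge16$ and $0<\epsilon\le1/2$,*

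$$c\min\Big\{k+\frac1\epsilon,\ \frac1{\epsilon^2\log(1/\epsilon)}\Big\}\ \le\ \sup_r\frac{N_k(r,\epsilon)}r\ \le\ C\min\Big\{k+\frac1\epsilon,\ \frac1{\epsilon^2}\Big\}.$$

**Proof:** The first claim and the upper bound follow from Theorems 1 and 2. Theorem 2 with large $r$ bounds the supremum below by $c/\epsilon$. Theorem 3 with the largest admissible $d$ bounds it below by $c\min\{k,\epsilon^{-2}/\log(1/\epsilon)\}$. If no $d$ is admissible, this last minimum is bounded and the estimate is trivial. Average the two lower bounds. ■

The constructions use a *selector*: seven views that push every nearly optimal atom to concentrate on one of arbitrarily many coordinate blocks. Several selectors divide the atoms into cells. We then choose $X$ so that atoms in one cell cannot supply what another cell requires.

## 4 Exactly Optimal Dictionaries

At $\epsilon=0$, constraints can be imposed exactly by passing to faces of the unit ball. This makes Theorem 1(c) sharp up to additive shifts of $k$ and $r$.

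**Theorem 4** *For $k\ge10$ and $r\ge7$,*

$$(k-9)\binom{r-5}2\ \le\ N_k(r,0)\ \le\ k\binom{r+1}2 .$$

The matrices constructed in Appendix C have $k$ views of size $r\times r$. For large $k$ and $r$, their optimal dictionaries therefore need about one atom for every two entries of the data. The proof bounds the size from below by the span of a finite set of maximizers, a principle taken from the moment problem [12, 13].

## 5 Conclusion and Outlook

We have determined how dictionary size in convex multiview learning depends on accuracy and on the number of views. Some cases remain open. Theorem 2 does not cover fewer than 16 views, and Corollary 1 leaves a logarithmic gap when $k>\epsilon^{-2}/\log(1/\epsilon)$. It would also be useful to turn Proposition 1 into an efficient pruning step between boosting rounds.

# Supplementary Material

## A Proof of Theorem 1

Projecting the $v_i$ onto the row space of $X$ does not increase the size or cost of an ensemble. We therefore assume that $X$ has $r$ columns and rank $r$. With $p_i=\sigma_iu_i$, we write ensembles as

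$$\sum_ip_iv_i'=X, \tag{2}$$

with cost $\sum_i\|p_i\|_C$. For an even integer $q\ge4$, let $|p|=(\sum_t\|p_t\|^q)^{1/q}$. This norm is smooth away from zero, and $\|p\|_C\le|p|\le k^{1/q}\|p\|_C$.

### A.1 Repairing one view

**Lemma 1** *Let $(\hat v_i)_{i\in\mathcal I}$ be vectors in $\mathbb R^r$ with $\sum_i\hat v_i\hat v_i'=I$, and let $u_i\in\mathbb R^n$ satisfy $\|u_i\|\le1$. There are a subspace $E\subseteq\mathbb R^{\mathcal I}$ of codimension at most $2r$ and linear maps $e_i:E\to u_i^\perp$ such that*

$$\sum_i\big(x_iu_i+e_i(x)\big)\hat v_i'=0\qquad(x\in E).$$

*Moreover, for every orthonormal family $(x^b)$ in $E$ and every $i$,*

$$\sum_b\|e_i(x^b)\|^2\le4\|\hat v_i\|^2. \tag{3}$$

**Proof:** Choose unit vectors $\bar u_i$ with $u_i=\|u_i\|\bar u_i$, and put $A_i=\bar u_i\hat v_i'$. On $\mathbb R^{n\times r}$, consider the positive semidefinite operator $\mathcal N=\sum_iA_i\otimes A_i$, that is, $\mathcal N\Gamma=\sum_i\langle A_i,\Gamma\rangle A_i$. Its trace is $r$. Hence its spectral projection $\Pi$ for the interval $[0,1/2]$ has corank at most $2r$.

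Let $Tx=\sum_ix_iu_i\hat v_i'$, so that $TT^*\preceq\mathcal N$, and let $E=\{x:\Pi Tx=Tx\}$. Let $\mathcal R$ equal $(I-\mathcal N)^{-1}$ on the range of $\Pi$ and zero on its kernel. Define

$$\Gamma(x)=-\mathcal RTx,\qquad e_i(x)=(I-\bar u_i\bar u_i')\Gamma(x)\hat v_i .$$

For $x\in E$ we get $\sum_ie_i(x)\hat v_i'=(I-\mathcal N)\Gamma(x)=-Tx$, which is the first claim.

Since $\mathcal R$ commutes with $\mathcal N$ and has norm at most $2$,

$$\sum_b\Gamma(x^b)\otimes\Gamma(x^b)\preceq\mathcal RTT^*\mathcal R\preceq\mathcal R\mathcal N\mathcal R\preceq4\mathcal N .$$

Pair this inequality with the positive semidefinite form $\Gamma\mapsto\|\Gamma\hat v_i\|^2$. It gives

$$\sum_b\|\Gamma(x^b)\hat v_i\|^2\le4\sum_j\|A_j\hat v_i\|^2=4\sum_j(\hat v_j'\hat v_i)^2=4\|\hat v_i\|^2 ,$$

which implies (3). ■

### A.2 Proof of Proposition 1

Scale the given ensemble to have cost $1$, and keep its $v_i$ fixed. Put $\beta=832r/N\le1/4$, and choose $q$ with $k^{1/q}\le1+\beta$. Subject to (2), minimize

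$$\Psi(p)=\sum_{i=1}^Nh(|p_i|),\qquad h(s)=s+\beta\sqrt{s/N}.$$

A minimizer exists by coercivity. By Cauchy–Schwarz, the given ensemble has $\Psi\le(1+\beta)^2\le1+3\beta$. The minimizer thus has cost at most $1+2500r/N$, and it remains to bound its support $\mathcal I$.

For $i\in\mathcal I$, put $\sigma_i=|p_i|$ and $u_i=p_i/\sigma_i$. Since $\sum_i\sigma_i\le2$, at most $N/4$ indices have $\sigma_i>8/N$. Let $J$ be the rest of $\mathcal I$. For $i\in J$, the number $\theta=\beta/\sqrt{N\sigma_i}$ is at least $\beta/3$. Writing $\dot h,\ddot h$ for derivatives, we obtain

$$-\frac{\sigma_i\ddot h(\sigma_i)}{\dot h(\sigma_i)}=\frac\theta{4+2\theta}\ge\frac\beta{13}. \tag{4}$$

Put $\omega_i=\sigma_i\dot h(\sigma_i)$ and $\tilde v_i=\sigma_iv_i/\sqrt{\omega_i}$. These vectors span $\mathbb R^r$, so we may define $\hat v_i=(\sum_j\tilde v_j\tilde v_j')^{-1/2}\tilde v_i$. Apply Lemma 1 to $(u_{it})_{i\in\mathcal I}$ for each view $t$, obtaining $E_t$ and $e_{it}$. Let $E$ consist of the vectors in $\bigcap_tE_t$ that are supported on $J$. Then $\dim E\ge|J|-2kr$.

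For $x\in E$, the line

$$p_{it}(\tau)=\sigma_i\Big(u_{it}+\frac\tau{\sqrt{\omega_i}}\big(x_iu_{it}+e_{it}(x)\big)\Big),\qquad i\in\mathcal I,$$

satisfies (2), with the other $p_i$ left at zero. Since $e_{it}(x)\perp u_{it}$ and $\sum_t\|u_{it}\|^q=1$,

$$|p_i(\tau)|=\sigma_i\Big(1+\frac{\tau x_i}{\sqrt{\omega_i}}+\frac{\tau^2}{2\omega_i}\sum_t\|u_{it}\|^{q-2}\|e_{it}(x)\|^2\Big)+O(\tau^3).$$

The second derivative of $\Psi$ along this line is nonnegative at $\tau=0$. By (4),

$$\frac\beta{13}\|x\|^2\le\sum_{i\in\mathcal I}\sum_t\|u_{it}\|^{q-2}\|e_{it}(x)\|^2 .$$

Sum over an orthonormal basis of $E$ and apply (3). Hölder's inequality gives $\sum_t\|u_{it}\|^{q-2}\le k^{2/q}<2$, so

$$\frac\beta{13}\dim E\le8\sum_i\|\hat v_i\|^2=8r .$$

Therefore $|J|\le2kr+104r/\beta\le N/4$, and $|\mathcal I|\le N/2$. ■

### A.3 The three bounds

**Part (a).** Start with any finite optimal ensemble. Apply Proposition 1 as long as the size is at least $N_*=\max\{16kr,10^4r/\epsilon\}$. The sizes decrease at least geometrically, so the cost grows by a total factor of at most $\exp(5000r/N_*)\le e^{\epsilon/2}\le1+\epsilon$.

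**Part (b).** Assume $\gamma(X)=1$, and read an optimal ensemble as $X=\mathbb E[uv']$. Put $\Sigma=\mathbb E[vv']$ and $\hat v=\Sigma^{-1/2}v$. Take $N$ independent copies of $v$ and independent signs $\varepsilon_i$. Symmetrization and the contraction principle [14] give

$$\mathbb E\sup_{\|a\|\le1}\Big(\mathbb E|a'\hat v|-\frac1N\sum_i|a'\hat v_i|\Big)\le2\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_i\hat v_i\Big\|\le2\sqrt{r/N}.$$

Fix a sample that meets this bound. By Kashin's theorem [11], there is a union $b_1,\dots,b_{2r}$ of two orthonormal bases such that $\|a\|\le Cr^{-1/2}\sum_j|a'b_j|$ for all $a$. Consequently

$$\mathbb E|a'v|\le\frac1N\sum_i|a'v_i|+\frac C{\sqrt N}\sum_j|a'\Sigma^{1/2}b_j|=:\sum_{j=1}^{N+2r}|a'w_j|\qquad\text{for all }a.$$

Since ${\rm tr}\,\Sigma=1$, we have $\sum_j\|w_j\|\le1+C\sqrt{r/N}$.

Substitute $a=\Gamma'g$ and average over a standard Gaussian vector $g$. For every view $t$ and every $\Gamma$, this gives

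$$\langle\Gamma,X_t\rangle\le\mathbb E\|\Gamma v\|\le\sum_j\|\Gamma w_j\|.$$

The right side is the support function of the compact convex set $\{\sum_ju_jw_j':\|u_j\|\le1\}$, so $X_t$ lies in this set. Stacking the views gives an ensemble of size at most $N+2r$ and cost $\sum_j\|w_j\|$. Take $N=\lceil Cr/\epsilon^2\rceil$.

**Part (c).** Fix the $v_i$ of an optimal ensemble. Among the minimizers of $\sum_i|p_i|$ subject to (2), take one with the smallest support.

Its nonzero terms $p_iv_i'$ are linearly independent. Indeed, a dependence $\nu$ would give feasible points $(1+\tau\nu_i)p_i$. The objective is affine in $\tau$ until one factor vanishes, and by minimality it is constant, so the support could be reduced.

The Lagrange conditions on the support read $\|u_{it}\|^{q-2}u_{it}=\Lambda_tv_i$, where $u_i=p_i/|p_i|$. Thus $p_{it}$ is a scalar multiple of $\Lambda_tv_i$. Every term therefore lies in the space of matrices with views $\Lambda_tS_t$, where the $S_t$ are symmetric $r\times r$ matrices. This space has dimension at most $k\binom{r+1}2$.

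The cost is at most $k^{1/q}\gamma(X)$. A limit point as $q\to\infty$ is an optimal ensemble of the required size. ■

## B Proofs of Theorems 2 and 3

### B.1 Modules and selectors

A *module* consists of some views with matrices $\Lambda_t$, a constant $H>0$, and a positive semidefinite quadratic form $Q$. Its *gap* is

$$\kappa(u,v)=H+Q(v)-2\sum_tu_t'\Lambda_tv,$$

defined for $\|u\|_C\le1$ and all $v$. We may multiply a module by a positive weight. We may also add modules that share $v$ and have disjoint views. The gaps are then multiplied or added. A *contact* is a pair $(u,v)$ with zero gap.

We will use the following inequality, which is valid for $\eta>0$ and $\|u_t\|\le1$:

$$2u_t'\Lambda_tv\le\eta+\|\Lambda_tv\|^2/\eta-\eta\|u_t-\Lambda_tv/\eta\|^2. \tag{5}$$

**Lemma 2** *Suppose $\kappa\ge0$ and $Q$ is positive definite. Use the Euclidean norm $\sqrt{Q(v)/H}$ for the $v_i$ in (1). If $X$ is an average of matrices $uv'$ over contacts, then $\gamma(X)=1$. For $\epsilon\le1$, the gaps $\kappa_i=\kappa(u_i,v_i)$ of any $\epsilon$-optimal ensemble satisfy*

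$$\sum_i\sigma_i\kappa_i\le2H\epsilon,\qquad\sum_i\sigma_i\sqrt{\kappa_i}\le2\sqrt{H\epsilon}. \tag{6}$$

**Proof:** At a contact, the nonnegative quadratic $s\mapsto\kappa(u,sv)$ has a double root at $1$. Hence $Q(v)=H=u'\Lambda v$, where $\Lambda$ stacks the $\Lambda_t$. So $\gamma(X)\le1$ and $\langle\Lambda,X\rangle=H$. Every ensemble then satisfies $\sum_i\sigma_i\kappa_i=2H(\sum_i\sigma_i-1)$. The claims follow, the last by Cauchy–Schwarz. ■

This choice of norm is only a linear change of coordinates. Norms of blocks of $v$ below refer to the original coordinates.

**Proposition 2 (Selector)** *Let $x=(x_a)_{a\in[T]}$ be a vector divided into blocks. Given points $\zeta_{ag}$ of the unit sphere $S^4\subset\mathbb R^5$, for $a\in[T]$ and $g\in[G]$, put*

$$D(a,b)^2=\frac1G\sum_g\|\zeta_{ag}-\zeta_{bg}\|^2.$$

*There is a module with $7G$ views, acting on $x$ and $8G$ auxiliary coordinates, with the following properties.*

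1. *$H\le C$, and $Q$ is positive definite on these coordinates with $Q\ge\|x\|^2$.*
2. *For each $v$ there is an index $a_0$ such that $\kappa\ge\sum_a\|x_a\|^2D(a,a_0)^2$.*
3. *Every unit vector $x$ supported on one block extends to a contact.*

**Proof:** First let $G=1$. Let $f_1,\dots,f_6\in S^4$ form a regular simplex, so that $\sum_tf_t=0$ and $\sum_tf_tf_t'=\frac65I$. For $\zeta\in S^4$ and a small absolute constant $\rho>0$, define

$$\eta_t(\zeta)=\frac1{1+\rho f_t'\zeta},\quad\pi_t(\zeta)=1-f_t'\zeta\quad(t\le6),\qquad\eta_7=7-\sum_{t\le6}\eta_t,\quad\pi_7=0.$$

Each $\eta_t$ equals $1+O(\rho)$ and is $O(\rho)$-Lipschitz. In particular $P_t:=\eta_t^2-\pi_t/4$ is positive. With $c_0=6-6\rho/5$, we have for $\zeta,\psi\in S^4$

$$\sum_t\frac{\pi_t(\zeta)}{\eta_t(\psi)}=c_0+\frac{3\rho}5\|\zeta-\psi\|^2,\qquad \sum_t\frac{\eta_t(\zeta)^2}{\eta_t(\psi)}=7+\sum_t\frac{(\eta_t(\zeta)-\eta_t(\psi))^2}{\eta_t(\psi)}.$$

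The last sum is $O(\rho^2\|\zeta-\psi\|^2)$. For small $\rho$ it follows that

$$\sum_t\frac{P_t(\zeta)}{\eta_t(\psi)}\le7-\frac{c_0}4-\frac\rho{10}\|\zeta-\psi\|^2. \tag{7}$$

Regard the auxiliary vector $w\in\mathbb R^8$ as a pair of quaternions. The Hopf map $\mu(w)=(|w_1|^2-|w_2|^2,\,2w_1\bar w_2)$ is quadratic, maps onto $\mathbb R^5$, and satisfies $\|\mu(w)\|=\|w\|^2$. Write $\mu(w)=\|w\|^2\psi$, choosing $\psi\in S^4$ arbitrarily if $w=0$. Then $\|w\|^2\pi_t(\psi)$ is a positive semidefinite quadratic form in $w$. We can therefore define a module by

$$\|\Lambda_tv\|^2=\|w\|^2\pi_t(\psi)+\sum_a\|x_a\|^2P_t(\zeta_a),\qquad H=7,\qquad Q=c_0\|w\|^2+\Big(7-\frac{c_0}4\Big)\|x\|^2.$$

Applying (5) with $\eta=\eta_t(\psi)$, and then (7), gives

$$\kappa\ge\frac\rho{10}\sum_a\|x_a\|^2\|\zeta_a-\psi\|^2.$$

If $x$ is a unit vector in block $a$, choose $w$ with $\mu(w)=\zeta_a/4$. Then $\|\Lambda_tv\|=\eta_t(\zeta_a)$ and $Q=7$, so $u_t=\Lambda_tv/\eta_t(\zeta_a)$ gives a contact.

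For general $G$, add $G$ such modules with separate auxiliary vectors and weights $40/(\rho G)$. Choose $a_0$ so that $(\zeta_{a_0g})_g$ is nearest to $(\psi_g)_g$. The triangle inequality gives $G^{-1}\sum_g\|\zeta_{ag}-\psi_g\|^2\ge D(a,a_0)^2/4$, which proves property 2. ■

When $G$ is a power of two, let $\chi_g(s)$ be the entries of the Sylvester–Hadamard matrix of order $G$. Take scalar blocks indexed by some of its columns, and put $\zeta_{sg}=\chi_g(s)f_1$. This gives a *strong selector*, with

$$\kappa\ge2\sum_{s\ne s_0}x_s^2. \tag{8}$$

### B.2 Proof of Theorem 2

Fix integers $T,\ell\ge1$ and a power of two $K\ge2$. The vector $v$ consists of $x,y\in(\mathbb R^\ell)^T$, a vector $z\in\mathbb R^{K-1}$, and auxiliary coordinates. Index $z$ by the nonconstant columns of the Hadamard matrix of order $K$.

**The views.** Choose $T$ points of $S^4$ at mutual distances at least $cT^{-1/4}$. By comparing volumes, the $j$-th nearest neighbor of any of them is at distance at least $c(j/T)^{1/4}$. Therefore

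$$\sum_{a\ne a_0}D(a,a_0)^{-2}\le CT. \tag{9}$$

Attach a selector with these points and $G=1$ to each of $x$ and $y$. If $K>2$, attach a strong selector to $z$. Denote the selected indices by $a_0,b_0,s_0$. For $K=2$ there is only one possible $s_0$.

Add $K$ further views, each a module of weight $1/K$, with

$$\Lambda_tv=\Big(x,\ \sqrt3\,(z_s)_{s:\chi_t(s)=-1}\Big),\qquad H=\frac32,\qquad Q=\frac34(\|x\|^2+\|z\|^2).$$

Let $\eta_t=1$ if $\chi_t(s_0)=1$, and $\eta_t=2$ otherwise. The average of $\eta_t$ is $3/2$. Distinct nonconstant columns are balanced and orthogonal, so

$$\frac1K\sum_t\frac{\|\Lambda_tv\|^2}{\eta_t}=\frac34(\|x\|^2+\|z\|^2)+\frac38\sum_{s\ne s_0}z_s^2 .$$

The last term is absorbed by (8). Let $u_t^x$ be the part of $u_t$ that is paired with $x$. By (5), the total gap satisfies

$$\kappa\ge\sum_a\|x_a\|^2D(a,a_0)^2+\sum_b\|y_b\|^2D(b,b_0)^2+\frac1K\sum_t\|u_t^x-x/\eta_t\|^2. \tag{10}$$

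The total $H$ is at most $C$, and the total $Q$ is positive definite. Any unit vectors $x,y,z$, each supported on one block, extend to a contact.

**The matrix.** Put $\hat u_s=\frac4K\sum_t\chi_t(s)u_t^x$. Since $1/\eta_t=\frac34+\frac14\chi_t(s_0)$, Bessel's inequality and (10) give

$$\sum_s\|\hat u_s-\delta_{ss_0}x\|^2\le16\kappa. \tag{11}$$

For each *cell* $(s,a,b)$, define a linear map into $\ell\times\ell$ matrices by $\mathcal T_{sab}(uv')=(\hat u_s)_a\,y_b'$.

Let $M=(K-1)T^2\ell$. For each cell and each $j\in[\ell]$, take a contact in which $x_a$ and $y_b$ are the $j$-th standard basis vector, $z_s=1$, and the other blocks of $x,y,z$ vanish. Let $X$ be the average of these $M$ atoms. By (11), $\mathcal T_{sab}(X)=I_\ell/M$ in every cell.

**Counting atoms.** Call $(s_0,a_0,b_0)$ the *home* of an atom. By Cauchy–Schwarz and (9)–(11),

$$\sum_{(s,a)\ne(s_0,a_0)}\|(\hat u_s)_a\|\le C\sqrt{KT\kappa},\qquad\sum_{b\ne b_0}\|y_b\|\le C\sqrt{T\kappa}.$$

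Also $\|\hat u_{s_0}\|\le4$ and $\|y\|^2\le Q(v)=H$. Hence every atom satisfies

$$\sum_{(s,a,b)\ne\text{home}}\|\mathcal T_{sab}(uv')\|_{\rm tr}\le C\big(\sqrt{KT\kappa}+KT\kappa\big). \tag{12}$$

Take an $\epsilon$-optimal ensemble of size $N$, and suppose $N_{sab}$ of its atoms have home $(s,a,b)$. Their contribution to that cell has rank at most $N_{sab}$. Its distance from $I_\ell/M$ in trace norm is thus at least $(\ell-N_{sab})/M$, and the other atoms must supply the difference. Summing over cells and using (12) and (6), we get

$$1-\frac NM\le C\big(\sqrt{KT\epsilon}+KT\epsilon\big).$$

So $N\ge M/2$ whenever $KT\epsilon\le c_1$, for an absolute constant $c_1>0$.

**Parameters.** Put $P=\min\{kr,1/\epsilon\}$. If $P\le C$, the trivial bound $r$ suffices. Otherwise $1/\epsilon$ and $r\ge\sqrt P$ are both large. Let $K$ be the largest power of two not exceeding $\max\{2,\min\{k/40,c_1/\epsilon\}\}$, and put

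$$T=\Big\lfloor\min\Big\{\frac r8,\frac{c_1}{K\epsilon}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac r{4T}\Big\rfloor.$$

There are $16$ views if $K=2$, and $14+8K\le k$ views otherwise. The dimension of $v$ is at most $2T\ell+9K+16\le r$. Finally $M\ge cKTr\ge cPr$. ■

### B.3 Proof of Theorem 3

**Rounding.** Now $v$ consists of a scalar $x_0$, vectors $x,y,z\in\mathbb R^d$, and auxiliary coordinates. Attach a strong selector with $G=d$ to each of $x,y,z$. For each $p\in\{x_0,x,y,z\}$, also add one view with gap

$$1+\|p\|^2-2u_t'p\ge(1-\|p\|)^2.$$

Let $\bar x$ be the standard basis vector at the selected index $s_0$, given the sign of $x_{s_0}$ (either sign if this is zero). Define $\bar y,\bar z$ and $\bar x_0\in\{\pm1\}$ in the same way. Then

$$\|x-\bar x\|^2\le3\sum_{s\ne s_0}x_s^2+2(1-\|x\|)^2.$$

Give all these modules weight $14$. By (8), their total gap is at least $7\Delta$, where $\Delta$ is the squared distance from $(x_0,x,y,z)$ to $(\bar x_0,\bar x,\bar y,\bar z)$.

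**Scalar views.** For each $(a,b)\in[d]^2$, put

$$\xi=\Big(x_0,\ \sum_s\chi_a(s)x_s,\ \sum_s\chi_b(s)y_s\Big).$$

Its value $\bar\xi$ at the rounded vector lies in $\{\pm1\}^3$. Introduce a module with $H=6$, $Q=2\|\xi\|^2$, and four scalar views

$$\lambda_{ef}=\xi_1+e\xi_2+f\xi_3,\qquad e,f\in\{\pm1\}.$$

The rounded values satisfy $|\bar\lambda_{ef}|\ge1$, and their signs are

$$\bar u_{ef}=\tfrac12\big(\bar\xi_1+e\bar\xi_2+f\bar\xi_3-ef\,\bar\xi_1\bar\xi_2\bar\xi_3\big). \tag{13}$$

Thus $\sum_{e,f}\bar u_{ef}\lambda_{ef}=2\bar\xi'\xi$, and the gap of this module equals

$$2\|\xi-\bar\xi\|^2+2\sum_{e,f}|u_{ef}-\bar u_{ef}|\,\bar u_{ef}\lambda_{ef}.$$

We have $\bar u_{ef}\lambda_{ef}\ge1-|\lambda_{ef}-\bar\lambda_{ef}|\ge\frac12-\frac12(\lambda_{ef}-\bar\lambda_{ef})^2$. Also $\sum_{e,f}(\lambda_{ef}-\bar\lambda_{ef})^2=4\|\xi-\bar\xi\|^2$. The gap is therefore at least

$$\sum_{e,f}|u_{ef}-\bar u_{ef}|-6\|\xi-\bar\xi\|^2.$$

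Give each of these $d^2$ modules weight $d^{-2}$. By Parseval's identity, the average of $\|\xi-\bar\xi\|^2$ is at most $\Delta$. The total gap then satisfies

$$\kappa\ge\Delta+d^{-2}\sum_{a,b,e,f}|u_{abef}-\bar u_{abef}|. \tag{14}$$

Again $H\le C$ and $Q$ is positive definite. Every choice of $(\bar x_0,\bar x,\bar y,\bar z)$ extends to a contact. There are $4d^2+21d+4\le16d^2$ views, and $v$ has dimension $27d+1\le28d$.

**Cells.** Define

$$U_{ab}=-\frac12\sum_{e,f}ef\,u_{abef},\qquad\hat U_{ij}=d^{-2}\sum_{a,b}U_{ab}\chi_a(i)\chi_b(j),\qquad\mathcal T(uv')=\hat U\otimes z .$$

The map $\mathcal T$ is linear, with values indexed by $M=d^3$ cells. By (13), replacing $u$ by $\bar u$ turns $\hat U$ into $\bar x_0\bar x\bar y'$. The *home* of an atom is the cell supporting $\bar x\otimes\bar y\otimes\bar z$.

Let $\delta$ be the difference between $U$ and its value at $\bar u$, and define $\hat\delta$ from $\delta$ as $\hat U$ was defined from $U$. By (14) and $|\delta_{ab}|\le4$,

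$$d^{-2}\sum_{a,b}|\delta_{ab}|\le\kappa,\qquad\|\hat\delta\|_F^2\le4\kappa,\qquad\|z-\bar z\|^2\le\kappa.$$

For $g\in\{0,\pm1\}^M$, let $G_1=\max_{a,b,l}|\sum_{i,j}g_{ijl}\chi_a(i)\chi_b(j)|$. Let $G_2$ be the spectral norm of $g$ as a $d^2\times d$ matrix. Expand $\mathcal T(uv')=(\bar x_0\bar x\bar y'+\hat\delta)\otimes(\bar z+(z-\bar z))$. If $g$ vanishes at the home, the three remaining terms give

$$\langle g,\mathcal T(uv')\rangle\le\kappa G_1+\sqrt{d\kappa}+2\kappa G_2. \tag{15}$$

**Counting sign patterns.** For each $\alpha\in\{\pm1\}^M$, average one contact per cell, with suitable signs, to obtain $X_\alpha$ with $\mathcal T(X_\alpha)=\alpha/M$.

Suppose every $X_\alpha$ has an $\epsilon$-optimal ensemble of size at most $m=\lfloor M/100\rfloor$. By pigeonhole, one set $J$ of $m$ cells contains all the homes for a family $\mathcal F$ of at least $2^M/\binom Mm$ patterns.

Draw $\tilde g$ uniformly from $\{\pm1\}^M$, and obtain $g$ by setting its entries on $J$ to zero. The maximal inequality for Rademacher sums gives $\mathbb EG_1\le Cd\sqrt{\log d}$. The diagonal entries of $g'g$ are at most $d^2$, and its off-diagonal part has expected squared Frobenius norm at most $d^4$. Hence $\mathbb EG_2^2\le2d^2$. By (15) and (6),

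$$\mathbb E\max_{\alpha\in\mathcal F}\frac{\langle g,\alpha\rangle}M\le C\big(\epsilon d\sqrt{\log d}+\sqrt{d\epsilon}\big)\le\frac12, \tag{16}$$

provided the constant in the theorem is small enough.

On the other hand, let $Y$ be the Hamming distance from $\tilde g$ to $\mathcal F$. The bounded differences inequality [15] gives $\Pr(Y=0)\le\exp(-2(\mathbb EY)^2/M)$. Since $\log\binom Mm\le\frac M{100}\log(100e)$, it follows that $\mathbb EY\le M/5$. The nearest pattern $\alpha$ satisfies $\langle g,\alpha\rangle\ge M-m-2Y$. The left side of (16) is therefore at least $0.59$, a contradiction. ■

## C Proof of Theorem 4

The upper bound is Theorem 1(c). For the lower bound we use a two-stage form of [12, Theorem 18].

**Lemma 3** *Let $\Lambda\ne0$, and let $\mathcal A_1$ be the set of atoms maximizing $\langle\Lambda,\cdot\rangle$. Let $\mathcal A_2$ be the set of maximizers of $\langle\Gamma,\cdot\rangle$ over $\mathcal A_1$. If $\mathcal A_2$ is finite, then some $X$ has $N_0(X)\ge\dim{\rm span}\,\mathcal A_2$.*

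**Proof:** The cone generated by $\mathcal A_2$ has nonempty interior in its span. So it contains an $X$ outside the finitely many proper subspaces spanned by subsets of $\mathcal A_2$. Scale $X$ into the convex hull of $\mathcal A_2$. Pairing with $\Lambda$ shows that $\gamma(X)=1$ and that every optimal ensemble uses only $\mathcal A_1$. Pairing with $\Gamma$ then shows that it uses only $\mathcal A_2$. By the choice of $X$, its atoms span ${\rm span}\,\mathcal A_2$. ■

**Selecting pairs.** Put $n=r-6$ and $v=(x,a,b,c,h,\omega)\in\mathbb R^n\times\mathbb R^4\times\mathbb R^2$. In this section $c$ denotes a coordinate. Consider the seven homogeneous quadratic equations

$$ac=b^2,\qquad\|\omega\|^2=\tfrac12\|v\|^2,\qquad\sum_{i=1}^ni^jx_i^2=m_j\quad(0\le j\le4), \tag{17}$$

where

$$(m_0,\dots,m_4)=(a^2,\ ab,\ b^2+ah,\ bc+3bh,\ c^2+6ch+h^2).$$

If $a=0$, then $x=0$, $b=0$, and $(c,h)$ lies on one of two lines.

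Otherwise scale to $a=1$, so that $c=b^2$. The probability measure $\sum_ix_i^2\delta_i$ has variance $h\ge0$. Its first four moments agree with those of the uniform measure on $b\pm\sqrt h$. Integrating $((s-b)^2-h)^2$ shows that it is supported on these points, and its mean then shows that the two measures coincide.

So $x$ is $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$ with $i\ne j$, where the $e_i$ are standard basis vectors. All these possibilities occur. The unit solutions of (17) thus form the product of a finite set and the circle $\|\omega\|^2=1/2$. Their matrices $xx'$ span all symmetric $n\times n$ matrices.

**The first stage.** Let $Q_1,\dots,Q_7$ be the symmetric matrices of the equations (17), and put $Q_8=-\sum_{t\le7}Q_t$. Scale them by a common factor so that $\|Q_t\|_{\rm sp}\le1/2$. Put $\Lambda_t=(I+Q_t)^{1/2}$ for $t\le8$, and $\Lambda_t=0$ on the other $K=k-8$ views. For unit $v$, strict concavity gives

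$$\sum_{t\le8}\sqrt{1+v'Q_tv}\le8,$$

with equality exactly at the solutions of (17). So $\mathcal A_1$ consists of the atoms with such a $v$ and with $u_t=\Lambda_tv$ for $t\le8$.

**The second stage.** Let $\Gamma$ vanish on the first eight views, and renumber the others by $t\in[K]$. Put $\phi_t=2\pi t/K$. For a small $\rho\in(0,1/2)$, choose invertible $r\times r$ matrices $\Gamma_t$ with

$$\|\Gamma_tv\|^2=\|v\|^2-2\rho\big[(\omega_1^2-\omega_2^2)\cos\phi_t+2\omega_1\omega_2\sin\phi_t\big].$$

Write $\omega=(\cos\frac\phi2,\sin\frac\phi2)/\sqrt2$. Maximizing over $\mathcal A_1$ forces $u_t=\Gamma_tv/\|\Gamma_tv\|$, and forces $\phi$ to maximize

$$\sum_t\sqrt{1-\rho\cos(\phi-\phi_t)}.$$

This function is analytic. It is nonconstant, because the binomial series shows that its $K$-th Fourier coefficient is negative. Hence $\mathcal A_2$ is finite. If $\phi_*$ is a maximizer, then so is every $\phi_*+\phi_s$.

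**The span.** Put $F(\phi)=(1-\rho\cos\phi)^{-1/2}$. On $\mathcal A_2$, the upper left $n\times n$ block of $\Gamma_t^{-1}u_tv'$ equals $F(\phi-\phi_t)\,xx'$. Since $x$ and $\phi$ vary independently,

$$\dim{\rm span}\,\mathcal A_2\ge\binom{n+1}2\cdot{\rm rank}\big[F(\phi_*+\phi_s-\phi_t)\big]_{s,t}.$$

This circulant matrix has eigenvalues $\sum_sF(\phi_*+\phi_s)e^{-\mathrm il\phi_s}$. Expand $F=\sum_{j\ge0}\beta_j\rho^j\cos^j\phi$, where $0<\beta_j\le1$, and let $|l|<K/2$.

- The terms with $j<|l|$ contribute zero.
- The term with $j=|l|$ contributes a number of modulus $K\beta_{|l|}(\rho/2)^{|l|}$.
- The remaining terms contribute at most $K\rho^{|l|+1}/(1-\rho)$ in modulus.

For small $\rho$, all these eigenvalues are nonzero, whatever the value of $\phi_*$. There are at least $K-1=k-9$ of them. Lemma 3 now gives $N_k(r,0)\ge(k-9)\binom{r-5}2$. ■
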